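# How Rarely Can a Voting Rule Be Manipulated? A Shift Bribery Proof of the Optimal Gibbard–Satterthwaite Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantitative Gibbard–Satterthwaite theorems bound the fraction of profiles at which some voter gains by lying. The correct dependence on the number $m$ of voters has remained open. Plurality is manipulable at an $O(m^{-1/2})$ fraction of profiles, while the known lower bounds have order $m^{-1}$ for three candidates and are smaller beyond three. We close this gap. We view an election as a matrix of hidden scores, in which bribery on behalf of two candidates moves upward in a Boolean cube. We show that every rule on $n\ge3$ candidates that is $\varepsilon$-far from strategyproof is manipulable at an $\Omega(\varepsilon^{24}n^{-71}m^{-1/2})$ fraction of profiles. For anonymous rules and fixed $n$ and $\varepsilon$, the expected number of manipulating voters is $\Omega(\sqrt m)$, which answers a question of Mossel and Rácz. Both rates are optimal in $m$.

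## 1 Introduction

Every non-dictatorial voting rule with at least three possible winners sometimes rewards a false ballot (Gibbard, 1973; Satterthwaite, 1975). This would matter little if such profiles were extremely rare. Work initiated by Friedgut et al. (2008) and completed by Mossel and Rácz (2015) shows that they form at least an inverse polynomial fraction of all profiles, unless the rule is close to a strategyproof one.

These polynomials are far from the behavior of any known rule. Mossel and Rácz therefore ask for tight bounds. They also ask whether anonymous rules must have $\Omega(\sqrt m)$ manipulating voters in expectation, as plurality does. **For a fixed number of candidates and a fixed distance from strategyproofness, we determine how fast manipulability can vanish as the electorate grows.**

Our construction has a parallel in machine learning evaluation. Gordienko et al. (2026) regard the datasets of a benchmark as voters and its models as candidates. They observe that raising one entry of the score matrix is an act of *shift bribery*. We go in the opposite direction and give every election a random score matrix. Rankings have no product structure, but scores do. Failures of monotonicity under shifts can then be counted with an isoperimetric inequality for the cube.

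| Source | Rules | Fraction of manipulable profiles |
|---|---|---|
| Friedgut et al. (2011) | $n=3$ | $\varepsilon^6/m$ |
| Isaksson et al. (2012) | neutral, $n\ge4$ | $\varepsilon^2/(m^3n^{30})$ |
| Mossel and Rácz (2015) | all | $\varepsilon^5/(m^7n^{12}(n!)^4)$ |
| Mossel and Rácz (2015) | all | $\varepsilon^{15}/(m^{67}n^{166})$ |
| **This paper** | all | $\varepsilon^{24}/(m^{1/2}n^{71})$ |

*Table 1: The best lower bounds known to us, up to absolute constants, for $m$ voters and $n$ candidates. The class from which the distance $\varepsilon$ is measured varies slightly between results.*

**Contributions.** The paper has three main results.

1. We bound the expected *square root* of the number of manipulating voters from below, independently of $m$. This gives the optimal rate $m^{-1/2}$ for the probability of manipulation, without any symmetry assumption.

2. We answer the question on anonymous rules affirmatively.

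3. We show that a random voter gains with probability at least $\mathrm{poly}(\varepsilon/n)/m$ from a uniformly random ballot, and also from one random swap of adjacent candidates. The rate $1/m$ is optimal.

## 2 Related Work

**Quantitative Gibbard–Satterthwaite theorems.** The closest argument is that of Friedgut et al. (2008, 2011) for three candidates. They use a directed edge inequality and Harris' inequality to show that a rarely manipulable rule depends little on irrelevant candidates. They then build a pairwise relation and apply a quantitative Arrow theorem (Kalai, 2002; Mossel, 2012; Keller, 2012). We follow their plan, whose first step they proved only for $n=3$. Isaksson et al. (2012) and Mossel and Rácz (2015) handle more candidates through the geometry of the boundaries between outcomes, with manipulations that permute four adjacent candidates. Mossel (2012) and Mossel and Rácz (2015) already use reverse hypercontractivity in this context.

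**Manipulability of particular rules.** Slinko (2002) proves upper bounds of order $m^{-1/2}$ for plurality and run-off. Carroll (2013) obtains lower bounds for anonymous rules under the worst-case belief about the other voters. We keep the distribution of profiles uniform.

**Bribery and monotonicity.** Shift bribery is due to Elkind et al. (2009), and its description through score matrices to Gordienko et al. (2026). Generating rankings from random scores goes back to Thurstone (1927). Our counting tool is the directed isoperimetric inequality of Khot et al. (2018), as sharpened by Pallavoor et al. (2022). Random cubes spanned by two values per coordinate appear in monotonicity testing (Black et al., 2023a).

## 3 Formalizing Manipulation Through Shifts

### 3.1 Manipulation in Elections

Let $\mathcal D$ be a set of $m$ voters and $\mathcal A$ a set of $n\ge3$ candidates. A *profile* $R=(\succ_D)_{D\in\mathcal D}$ lists a strict ranking for each voter. A *rule* $B$ maps each profile to a winner. Unless stated otherwise, $R$ is uniformly random.

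Voter $D$ *can manipulate* at $R$ if $B(R')\succ_D B(R)$ for some $R'$ that differs from $R$ only in her ranking. A rule is *strategyproof* if this never happens, and *anonymous* if permuting the voters never changes the winner. We set
$$\varepsilon(B):=\min\{\Pr[B(R)\ne B'(R)]: B'\text{ is strategyproof}\}.$$

Two rankings are *close* if they coincide after some two candidates are deleted from both. Each ranking is close to at most $\binom n2n(n-1)\le n^4/2$ rankings, including itself.

**Definition 3.1.** Let $N(R)$ be the number of voters who can manipulate at $R$ by reporting a ranking close to their true one. The **root manipulability** of $B$ is $s(B):=\mathbb E\sqrt{N(R)}$.

A change of one ranking *favors* $A$ if every candidate below $A$ stays below $A$. The following fact is classical (Muller and Satterthwaite, 1977). All proofs are in Appendix A.2.

**Lemma 3.2.** *Let $R'$ arise from $R$ by a change of the ranking of $D$ that favors $A$. If $B(R)=A\ne B(R')$, then $D$ can manipulate at one of these two profiles by reporting her ranking from the other.*

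### 3.2 Bribing for Two Candidates

**From profiles to scores.** Fix distinct candidates $A_1,A_2$. The *comparison vector* $z\in\{A_1,A_2\}^{\mathcal D}$ of a profile records which of the two each voter prefers. We want to shift both candidates upward without changing $z$.

Given $z$ and a score matrix $\phi\in\mathbb R^{\mathcal A\times\mathcal D}$ without ties, define the profile $R_z(\phi)$ as follows. Voter $D$ gives the larger of $\phi(A_1,D)$ and $\phi(A_2,D)$ to $z_D$, and the smaller to the other member of the pair. Every other candidate $A$ receives $\phi(A,D)$. She then ranks the candidates by decreasing score. Maximum and minimum are both increasing functions, so raising either entry can only help both candidates.

**From scores to a cube.** Draw independent matrices $\phi,\phi'$ with independent standard Gaussian entries. For $x\in\{0,1\}^{\mathcal A\times\mathcal D}$, let $\phi_x(A,D)$ be one of the values $\phi(A,D)$ and $\phi'(A,D)$:

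- for $A\in\{A_1,A_2\}$, it is the larger value if $x_{A,D}=1$ and the smaller otherwise;
- for every other $A$, it is the smaller value if $x_{A,D}=1$ and the larger otherwise.

Write $R_x:=R_z(\phi_x)$, and let $\bar x$ be the complement of $x$.

**Proposition 3.3.** *(i) If $x$ is uniform and independent of $\phi,\phi'$, then $R_x$ and $R_{\bar x}$ are independent and uniform among the profiles with comparison vector $z$.*

*(ii) Changing $x_{A,D}$ from $0$ to $1$ affects only the ranking of $D$. Her new ranking is close to the old one, and the change favors both $A_1$ and $A_2$.*

## 4 Frequency of Manipulation

### 4.1 Dependence on Irrelevant Candidates

Let $p_j(z)$ be the probability that $A_j$ wins given the comparison vector $z$. Under a strategyproof rule, the events that $A_1$ wins and that $A_2$ wins are both increasing on the cube. They are then positively correlated and disjoint, so one of them is empty. The next theorem makes this quantitative. Here and below, $C_1,C_2$ are the absolute constants of Appendix A.1.

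**Theorem 4.1.** *For every pair of candidates and every $z$,*
$$p_1(z)\,p_2(z)\le4C_1\sqrt n\;\mathbb E\bigl[\sqrt{N(R)}\bigm|z\bigr].$$

### 4.2 The Pairwise Relation

For each pair, say that $A_1$ *beats* $A_2$ at $R$ if $p_1(z)>p_2(z)$, with ties resolved by a fixed order. This defines a tournament $T(R)$ in which each edge depends only on the comparison vector of its endpoints. A *Condorcet winner* of $T(R)$ is a candidate who beats all others. Let $\eta$ be the probability that $B(R)$ is not a Condorcet winner of $T(R)$.

**Proposition 4.2.** $\eta^2\le C_1n^{9/2}s(B)$.

For $n\ge4$, a Condorcet winner can coexist with cycles, so Arrow's theorem does not apply directly. It is enough to control the cycles through one frequent winner.

**Proposition 4.3.** *Suppose $A_1$ is the Condorcet winner of $T(R)$ with probability at least $1/(2n)$. Then every triple containing $A_1$ is cyclic in $T(R)$ with probability at most $((2n)^9\eta)^{1/4}$.*

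### 4.3 The Main Bound

Applying the quantitative Arrow theorem to these triples leaves three cases. The rule is near a dictatorship on a subset of candidates, near the reverse of one, or near a rule with at most two winners. The second case forces frequent manipulation, and the third reduces to monotonicity of a Boolean function.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that every rule $B$ with $m\ge1$ voters and $n\ge3$ candidates satisfies*
$$s(B)\ge c\,\varepsilon(B)^{24}\,n^{-71}.$$

## 5 Optimal Rates

Throughout this section, let $\varepsilon(B)\ge\varepsilon>0$ and $\lambda:=c\,\varepsilon^{24}n^{-71}$.

**Probability of manipulation.** Since $N\le m$, Theorem 4.4 gives the last row of Table 1.

**Corollary 5.1.** *Some voter can manipulate with probability at least $\lambda/\sqrt m$. Moreover, $\Pr[N\ge1]\cdot\mathbb EN\ge\lambda^2$.*

**Anonymous rules.** Voters with equal rankings have equal opportunities under an anonymous rule. This answers the question of Mossel and Rácz. Some distance from strategyproofness must be assumed, since constant rules are anonymous.

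**Corollary 5.2.** *If $B$ is anonymous and $m$ is sufficiently large in terms of $n$ and $\varepsilon$, then*
$$\mathbb EN\ge\frac\lambda2\sqrt{\frac m{2\,n!}}.$$

**Random attempts.** Part (i) of the next result extends the three-candidate theorem of Friedgut et al. (2011) to every $n$, with the same dependence on $m$ and polynomial dependence on $n$.

**Corollary 5.3.** *At a random profile, a uniformly random voter strictly gains with probability at least $\lambda/(n^5m)$ if she (i) reports a uniformly random ranking, or (ii) swaps a uniformly random adjacent pair in her ranking.*

**Tightness.** Plurality and its restriction to a few voters match these rates.

**Proposition 5.4.** *For fixed $n\ge3$ and $0<\varepsilon\le1/4$, the rates $m^{-1/2}$, $m^{1/2}$ and $m^{-1}$ in Corollaries 5.1–5.3 are optimal up to constant factors.*

## 6 Discussion

Among rules that stay a fixed distance from strategyproofness, none is manipulable less often than plurality by more than a factor independent of $m$. Corollary 5.1 also shows the price of attaining this rate: given that manipulation is possible, a constant fraction of the electorate can manipulate on average.

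Our bounds are tight only in $m$. We have not optimized the exponents of $\varepsilon$ and $n$, and earlier bounds remain stronger when $\varepsilon$ is below a fixed negative power of $m$. We also do not identify the rule with the best leading constant. Finally, the rate $m^{-1/2}$ uses ballots that reposition two candidates. For a single adjacent swap, we prove only that an $\Omega(1/m)$ fraction of profiles is manipulable.

## A Appendix

### A.1 Cited Results

All cubes carry the uniform measure.

**Directed isoperimetry** (Khot et al., 2018; Pallavoor et al., 2022; stated in this edge-colored form in Black et al., 2023b). There is an absolute constant $C_1\ge2$ with the following property. Let $h:\{0,1\}^d\to\{0,1\}$. Call an edge $x<y$ of the cube *violated* if $h(x)=1$ and $h(y)=0$. Assign each violated edge to one of its endpoints arbitrarily, and let $\deg(x)$ count the edges assigned to $x$. Then some increasing Boolean function $h'$ satisfies
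$$\Pr[h\ne h']\le C_1\,\mathbb E\sqrt{\deg(x)}.$$

**Harris' inequality** (Harris, 1960). Two increasing functions on the cube have nonnegative covariance. An increasing and a decreasing function have nonpositive covariance.

**Reverse hypercontractivity** (Borell, 1982). Let $(X_i,Y_i)_{i\le m}$ be independent pairs of jointly Gaussian standard variables with correlation $\rho$. If $p,q\in(0,1)$ and $(1-p)(1-q)\ge\rho^2$, then all measurable $u,v\ge0$ satisfy
$$\mathbb E[u(X)v(Y)]\ge(\mathbb E\,u(X)^p)^{1/p}\,(\mathbb E\,v(Y)^q)^{1/q}.$$

**Quantitative Arrow theorem** (Keller, 2012, with the classification in Mossel, 2012). There is an absolute constant $C_2\ge1$ with the following property. Consider a map from profiles on three candidates to tournaments, in which each edge depends only on the comparison vector of its endpoints. Suppose its output is cyclic with probability $q$. Then it agrees, with probability at least $1-C_2q^{1/3}$, with a map of one of these types:

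- it copies the ranking of a fixed voter;
- it reverses the ranking of a fixed voter;
- it always ranks a fixed candidate first, or always ranks a fixed candidate last.

### A.2 Proofs

**Proof of Lemma 3.2.** Let $A':=B(R')$. If $D$ prefers $A'$ to $A$ in $R$, she gains at $R$ by reporting her ranking from $R'$. Otherwise $A'$ is below $A$ in her ranking in $R$, and hence also in $R'$. She then gains at $R'$ by reporting her ranking from $R$. ∎

**Proof of Proposition 3.3.** (i) If two independent standard Gaussians are sorted and then listed in uniformly random order, the result is again a pair of independent standard Gaussians. This happens independently in each entry, so $(\phi_x,\phi_{\bar x})$ has the law of $(\phi,\phi')$.

Independent Gaussian scores induce a uniform ranking. For voter $D$, the map $R_z$ either keeps this ranking or exchanges $A_1$ and $A_2$ in it. This is a two-to-one map onto the rankings consistent with $z_D$, so its image is uniform among them.

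(ii) If $A\notin\{A_1,A_2\}$, the score that $D$ gives to $A$ decreases and nothing else changes. If $A\in\{A_1,A_2\}$, the scores that $D$ gives to $A_1$ and $A_2$ both weakly increase. Their mutual order is still the one prescribed by $z_D$, and no other score changes. In both cases at most two candidates move, and a candidate below $A_j$ stays below $A_j$ for $j=1,2$. ∎

**Proof of Theorem 4.1.** Fix $\phi,\phi'$ and set $h_j(x):=\mathbf 1\{B(R_x)=A_j\}$ for $j=1,2$. Consider a violated edge of $h_j$ in direction $(A,D)$. By Proposition 3.3(ii) and Lemma 3.2, voter $D$ can manipulate with a close ranking at one of its endpoints. Assign the edge to that endpoint.

Each voter corresponds to $n$ directions, so $\deg(x)\le nN(R_x)$. Directed isoperimetry gives increasing Boolean functions $h_1',h_2'$ with
$$\Pr[h_j\ne h_j']\le e:=C_1\sqrt n\;\mathbb E_x\sqrt{N(R_x)}.$$

The function $x\mapsto h_2'(\bar x)$ is decreasing. Two applications of Harris' inequality yield
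$$\mathbb E_x[h_1'(x)h_2'(\bar x)]\le\mathbb E_xh_1'\cdot\mathbb E_xh_2'\le\mathbb E_x[h_1'(x)h_2'(x)]\le2e,$$
where the last step uses $h_1h_2=0$. Therefore $\mathbb E_x[h_1(x)h_2(\bar x)]\le4e$.

Now average over $\phi,\phi'$. By Proposition 3.3(i), the left side becomes $p_1(z)p_2(z)$, and $\mathbb E_x\sqrt{N(R_x)}$ becomes $\mathbb E[\sqrt{N(R)}\mid z]$. ∎

**Proof of Proposition 4.2.** Fix a pair of candidates. The probability that one of them wins under $B$ while being beaten by the other is $\mathbb E_z\min\{p_1(z),p_2(z)\}$. By Jensen's inequality and Theorem 4.1, this is at most
$$\bigl(\mathbb E_z[p_1(z)p_2(z)]\bigr)^{1/2}\le2\bigl(C_1\sqrt n\,s(B)\bigr)^{1/2}.$$
Summing over fewer than $n^2/2$ pairs and squaring gives the claim. ∎

**Proof of Proposition 4.3.** Let $F$ be the event that $\{A_1,A_2,A_3\}$ is cyclic. Let $G$ be the event that $A_1$ beats every candidate outside this triple, so that $\Pr[G]\ge1/(2n)$. On $F\cap G$ every candidate is beaten by another. Hence $\Pr[F\cap G]\le\eta$.

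Generate $R$ by ranking independent standard Gaussian scores $\phi(A,D)$, and set
$$X_D:=\frac{2\phi(A_1,D)-\phi(A_2,D)-\phi(A_3,D)}{\sqrt6},\qquad Y_D:=\phi(A_1,D),\qquad W_D:=\phi(A_2,D)-\phi(A_3,D).$$
Let $Z$ collect the scores of the candidates outside the triple. Then $(X,Y)$, $W$ and $Z$ are mutually independent, and $X_D,Y_D$ have squared correlation $2/3$.

The event $F$ depends only on score differences within the triple, and hence on $(X,W)$. The event $G$ depends only on $(Y,Z)$. With $u(X):=\Pr[F\mid X]$ and $v(Y):=\Pr[G\mid Y]$, we thus have $\Pr[F\cap G]=\mathbb E[u(X)v(Y)]$.

Since $(1-\frac14)(1-\frac19)=\frac23$ and $u,v\in[0,1]$, reverse hypercontractivity gives
$$\eta\ge(\mathbb Eu^{1/4})^4(\mathbb Ev^{1/9})^9\ge\Pr[F]^4\Pr[G]^9\ge\Pr[F]^4(2n)^{-9}.\qquad∎$$

**Proof of Theorem 4.4.** Set $\gamma:=C_2((2n)^9\eta)^{1/12}$, so that $\gamma\ge\eta$. We will show that
$$\varepsilon(B)\le8n^2\gamma+C_1s(B).\tag{1}$$

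This suffices. By Proposition 4.2,
$$(n^2\gamma)^{24}=O(n^{66}\eta^2)=O(n^{71}s(B)).$$
If $s(B)\le1$, then $s(B)\le s(B)^{1/24}$, and (1) gives $\varepsilon(B)^{24}=O(n^{71}s(B))$. If $s(B)>1$, the theorem is immediate.

To prove (1), we may assume $n^2\gamma\le1/8$. Let $H$ be the set of candidates who are the Condorcet winner of $T(R)$ with probability greater than $\gamma$. Some candidate $A_1$ is the Condorcet winner with probability at least $(1-\eta)/n\ge1/(2n)>\gamma$, so $A_1\in H$. Moreover,
$$\Pr[B(R)\text{ lies in }H\text{ and is the Condorcet winner of }T(R)]\ge1-(n+1)\gamma.\tag{2}$$

*Case $|H|=1$.* By (2), the rule $B$ is within distance $n^2\gamma$ of a constant rule, which is strategyproof.

*Case $H=\{A_1,A_2\}$.* Identify the comparison vector $z$ of this pair with a point of $\{0,1\}^{\mathcal D}$, where $1$ means that $A_1$ is preferred. Let $g(z)$ indicate that $A_1$ beats $A_2$. By (2), the rule $B$ is within distance $n^2\gamma$ of the rule that elects $A_1$ if $g(z)=1$ and $A_2$ otherwise.

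Partition the profiles into classes by allowing each voter to exchange the positions of $A_1$ and $A_2$. Each class is a cube with coordinate vector $z$. On each class, let $h$ indicate that $B$ elects $A_1$. An upward edge favors $A_1$ and joins close rankings. By Lemma 3.2, the violated edges of $h$ can be assigned so that $\deg\le N$.

On average over the classes, the distance from $h$ to the increasing functions is therefore at most $C_1s(B)$. The average distance from $h$ to $g$ is at most $n^2\gamma$. By the triangle inequality, $g$ is within distance $n^2\gamma+C_1s(B)$ of an increasing Boolean function $g'$.

Electing $A_1$ if $g'(z)=1$ and $A_2$ otherwise is strategyproof. Hence $\varepsilon(B)\le2n^2\gamma+C_1s(B)$.

*Case $|H|\ge3$.* Take a triple in $H$ that contains $A_1$. By Proposition 4.3 and the quantitative Arrow theorem, the restriction of $T$ to this triple agrees with a map of one of the listed types, except with probability at most $\gamma$.

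Each member of the triple beats the other two with probability greater than $\gamma$. Each is therefore ranked first by that map at some profile, which excludes the third type. So the map copies or reverses the ranking of one voter.

Two different choices of voter and orientation disagree on a given pair with probability at least $1/2>2\gamma$. Hence triples $\{A_1,A,A'\}$ and $\{A_1,A,A''\}$ yield the same choice. Any two triples in $H$ through $A_1$ are linked by a chain of such overlaps, so they all yield the same voter $D$ and the same orientation.

Every pair in $H$ lies in one of these triples. We combine (2) with a union bound over pairs, using $n+1+\binom n2\le n^2$. It follows that $B$ is within distance $n^2\gamma$ of one of two rules: electing the member of $H$ that $D$ ranks highest, or electing the one she ranks lowest. The first rule is strategyproof, which gives (1).

For the second rule, let $R'$ arise from $R$ by exchanging the two lowest members of $H$ in the ranking of $D$. This map is an involution, so $R'$ is uniform. With probability at least $1-2n^2\gamma\ge3/4$, the rule $B$ agrees with the second rule at both $R$ and $R'$. In that event $D$ can manipulate at $R$ with a close ranking. Thus $s(B)\ge3/4$, and (1) holds because $C_1\ge2$. ∎

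**Proof of Corollary 5.1.** We have $\sqrt N\le\sqrt m\,\mathbf 1\{N\ge1\}$, so Theorem 4.4 gives the first claim. The second is the Cauchy–Schwarz inequality applied to $\mathbb E[\sqrt N\,\mathbf 1\{N\ge1\}]$. ∎

**Proof of Corollary 5.2.** Let $t:=m/(2\,n!)$, and let $E$ be the event that every ranking is held by at least $t$ voters. Chernoff's bound gives $\Pr[E^c]\le n!\,e^{-t/4}$.

By anonymity, if one voter is counted in $N$, then so is every voter with the same ranking. On $E$ we therefore have $N=0$ or $N\ge t$, and in both cases $N\ge\sqrt t\sqrt N$. Hence
$$\mathbb EN\ge\sqrt t\,\bigl(\lambda-\sqrt m\,n!\,e^{-t/4}\bigr).$$
The subtracted term is at most $\lambda/2$ for large $m$. ∎

**Proof of Corollary 5.3.** Fix a voter and the rankings of all others. Let $f(\sigma)$ be the winner when she reports $\sigma$. Let $\nu$ be the fraction of true rankings $\sigma$ at which she can manipulate with a close ranking. Averaged over the voter and the other rankings, $\nu$ equals $\mathbb EN/m\ge s(B)/m\ge\lambda/m$. It suffices to show that each attempt succeeds with probability at least $\nu/n^5$ for uniform $\sigma$.

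(i) Let $r_A:=\Pr[f(\sigma)=A]$ and $K:=\{A:r_A\ge1/(2n)\}$, which is nonempty. The success probability is
$$M=\sum_Ar_A\Pr[A\succ_\sigma f(\sigma)].$$
Every candidate is ranked first with probability $1/n$. For $A\notin K$ this gives $\Pr[A\succ_\sigma f(\sigma)]\ge1/n-r_A\ge1/(2n)$. Let $f_K(\sigma)$ be the highest member of $K$ in $\sigma$. Then
$$2nM\ge\sum_{A\notin K}r_A+\sum_{A\in K}\Pr[A\succ_\sigma f(\sigma)]\ge\Pr[f\ne f_K].$$
Since $f_K$ is strategyproof, every $\sigma$ counted in $\nu$ is close to a ranking at which $f\ne f_K$. Thus $\nu\le(n^4/2)\cdot2nM=n^5M$.

(ii) Suppose $\tau$ is close to $\sigma$ and $f(\tau)\succ_\sigma f(\sigma)$. Transform $\sigma$ into $\tau$ by adjacent swaps that reverse each disagreeing pair once and no other pair. All intermediate rankings are close to $\sigma$.

Assume that no step is a profitable deviation in either direction. If a step changes the winner from $A$ to $A'$, then $A$ is above $A'$ before the step and below it afterwards. This is the only reversal of that pair, so $A\succ_\sigma A'$. The winner thus never improves with respect to $\sigma$, a contradiction.

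Every $\sigma$ counted in $\nu$ is therefore close to a ranking with a profitable adjacent swap. Such rankings make up a fraction at least $2\nu/n^4$, and at each of them a random swap succeeds with probability at least $1/(n-1)$. ∎

**Proof of Proposition 5.4.** Consider plurality among the first $m'\le m$ voters, with ties broken by a fixed order. As $m'\to\infty$, the central limit theorem shows that each candidate wins with probability $1/n+o(1)$, even given the ranking of any one voter.

By the Gibbard–Satterthwaite theorem, a strategyproof rule has at most two possible winners or depends on a single voter. It therefore agrees with our rule with probability at most $2/n+o(1)$. Hence $\varepsilon(B)\ge1/4$ whenever $m'\ge m_0(n)$, for a suitable $m_0(n)$.

For $m'=m$ the rule is anonymous. Manipulation requires two plurality scores that differ by at most $2$. By the local limit theorem, this has probability $O_n(m^{-1/2})$. The expected number of manipulating voters is then $O_n(m^{1/2})$.

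For $m'=m_0(n)$, a random voter can affect the outcome with probability at most $m_0(n)/m$. ∎
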